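# Efficient Estimation of Seemingly Unrelated Regressions without Sparsity or Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ seemingly unrelated regressions with Gaussian errors and $T$ observations each. The precision matrix is unknown and, after rescaling, diagonally dominant. It may be dense, contain hubs, and be arbitrarily close to singular. We construct an unbiased estimator whose variance, averaged over equations, exceeds that of infeasible GLS by a fraction of order $\sqrt{\log (NT)/T}$, provided no two equations have nearly collinear specific regressors. For $N\ge T$ this rate is minimax. For a single equation we obtain matching upper and lower bounds in terms of an effective degree, whose average is bounded on every network. A second estimator attains the generalized variance of GLS for arbitrary regressors when $\log N=o(T)$.

## 1. Introduction

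In a system of seemingly unrelated regressions (SUR), the errors of one equation help to predict those of another. Generalized least squares (GLS) exploits this through the precision matrix $\Omega=\Sigma^{-1}$ of the errors. Zellner (1962) estimated $\Omega$ by inverting the covariance matrix of the OLS residuals, which is impossible once $N>T$.

Tan, Chiong and Moon (2018), henceforth TCM, use the graphical lasso instead. They show that the resulting FGLasso estimator is equivalent to GLS when $\Omega$ has sparse rows, is incoherent and has eigenvalues bounded away from zero, and $T$ grows faster than $N\log^2N$. They regard sparsity as the cost of working with a short sample.

One of their simulations suggests a different explanation. Their lattice design puts $1$ on the diagonal of $\Omega$ and $0.25$ on the edges of a square grid. The value $0.25$ is exactly critical. After alternate signs are flipped, the errors form the two-dimensional Gaussian free field, and the smallest eigenvalue of $\Omega$ is of order $1/N$. Their eigenvalue assumption therefore fails. Yet at $N=400$ and $T=200$, FGLasso closes more of the RMSE gap between OLS and GLS in this design than in any of their other three.

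A free field can be defined on any weighted network, sparse or not. **Is that structure alone enough to make GLS efficiency feasible, when the network is unknown and unrestricted?**

We show that it is, and we measure the exceptions. Put $\varepsilon=\sqrt{\log(NT)/T}$.

1. We propose an unbiased estimator whose variance for equation $i$ exceeds that of GLS by a fraction $O(\varepsilon\sqrt{D_i}+\varepsilon^2D_i)$. The effective degree $D_i$ is controlled by degrees in a random spanning tree of the network. A tree has average degree below two, so the average loss is $O(\varepsilon)$ on every network. For arbitrary $\Sigma$, the variance is at most $1+O(\varepsilon)$ times that of OLS.
2. Both the single-equation rate and the average rate are minimax optimal.
3. The comparison with GLS requires that different equations' specific regressors not be collinear, and we prove that this condition cannot be dropped. It can be dropped if efficiency is measured by the generalized variance.
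4. On the critical lattice, FGLasso itself matches GLS on average for $N$ up to almost $T^{3/2}$. Over all free fields its worst-case loss is infinite, however it is tuned.

Other work on feasible GLS in large systems assumes a sparse error covariance (Fan, Liao and Mincheva, 2011; Bai, Choi and Liao, 2021) or a factor structure (Avarucci and Zaffaroni, 2019). Bounds for the graphical lasso that avoid incoherence (Rothman et al., 2008; Janková and van de Geer, 2018) assume a bounded spectrum.

The closest work concerns estimation of $\Omega$ from observed errors. Kelner et al. (2020) use effective resistances to learn the graphs of such models without condition number bounds, with a sample size that grows with the degree. Soloff, Guntuboyina and Jordan (2020) and Pavez (2022) prove consistency in symmetrized Stein loss, without sparsity, for M-matrices and for Laplacians. The first step in our proof of Theorem 3.3 adapts their argument. We know of no earlier bound on the efficiency of regression coefficients over these classes.

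Several of our tools are borrowed. The objective is a square-root lasso (Belloni, Chernozhukov and Wang, 2011) with latent groups (Jacob, Obozinski and Vert, 2009), and its analysis follows the optimistic-rate idea in Zhou et al. (2021). Kelner et al. (2023) enlarge the dictionary of the lasso to cope with ill-conditioning. Wager et al. (2016) cross-fit high-dimensional regression adjustments, and Chaudhuri (2026) studies targeted feasible GLS.

Section 2 gives the model and the estimators, and Section 3 the main results. Section 4 returns to the designs of TCM, and Section 5 concludes. Proofs are in the appendix.

## Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius, entrywise $\ell_1$ and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Further, $\langle A,B\rangle=\operatorname{tr}(A'B)$, $\preceq$ is the semidefinite order, and $e_i$ is a coordinate vector. Throughout, $L=\log(NT)$ and $\varepsilon=\sqrt{L/T}$. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $K,k,q,\rho$ introduced below and on fixed tuning constants.

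## 2. Setup

### 2.1 SUR model

The equations are
$$Y_i=X_i\beta_i+U_i,\qquad i=1,\dots,N,$$
where $Y_i$ and $U_i$ are the columns of $T\times N$ matrices $Y$ and $U$.

**Assumption 2.1 (Model).**

(i) Each $X_i$ is a nonrandom $T\times K$ matrix with $X_i'X_i=I_K$.

(ii) The rows of $U$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite.

(iii) The integers $K$ and $k\ge2$ are fixed, $N\geq k$, and $T=2n$ is even.

Condition (i) is a reparametrization of any full-rank design, and strictly exogenous regressors are handled by conditioning. Assumption 2.1 is maintained throughout.

For a symmetric $N\times N$ matrix $\Theta$, let $A(\Theta)$ have blocks $\Theta_{ij}X_i'X_j$. The GLS estimator has covariance $V=A(\Omega)^{-1}$. The *regret* of an estimator for equation $i$ is
$$R_i=\frac{\mathbb E\|\widehat\beta_i-\widehat\beta_{GLS,i}\|^2}{\operatorname{tr}V_{ii}}.$$
If $\widehat\beta-\beta$ does not depend on $\beta$, then $\widehat\beta-\widehat\beta_{GLS}$ is a function of the GLS residuals and is independent of $\widehat\beta_{GLS}$. In that case $1+R_i$ is the ratio of the two mean squared errors.

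Let $\mathcal C_k$ be the set of positive definite matrices of the form
$$\Omega=\sum_a v_av_a',\qquad\text{each }v_a\text{ having at most }k\text{ nonzero entries}.\tag{2.1}$$
These are the matrices of *factor width* at most $k$ (Boman et al., 2005). The number of terms is unrestricted.

The class $\mathcal C_2$ consists of the matrices that are weakly diagonally dominant after the equations are rescaled. It contains all free fields, all conditional autoregressions with nonnegative spatial coefficients, all models on trees, and all walk-summable models in the sense of Malioutov, Johnson and Willsky (2006). The class $\mathcal C_k$ contains every simultaneous autoregression in which each unit responds to at most $k-1$ others.

### 2.2 Estimators

For a weight matrix $\Theta$, the corresponding GLS-type estimator minimizes $\sum_{i,j}\Theta_{ij}(Y_i-X_i\beta_i)'(Y_j-X_j\beta_j)$. FGLasso uses the minimizer of
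$$\operatorname{tr}(\Theta\widehat\Sigma)-\log\det\Theta+\mu\sum_{i\ne j}|\Theta_{ij}|,$$
where $\widehat\Sigma$ is the covariance matrix of the OLS residuals.

Our estimators learn their weights on $m$ *pilot* periods. Below, $S$ ranges over the $k$-element sets of equations. We need the pilot to be representative, in the sense that
$$\Big|\frac Tm\|z_{\rm pilot}\|^2-\|z\|^2\Big|\le C\sqrt{L/m}\,\|z\|^2\quad\text{for all }S\text{ and all }z\in\operatorname{span}(X_j:j\in S).\tag{2.2}$$
This does not restrict the regressors. By Lemma A.1 it holds after the data are premultiplied by a suitable orthogonal matrix, which changes neither the model nor GLS. We assume that this has been done.

For each $S$, regress the pilot outcomes of the equations in $S$ on all the pilot regressors of those equations. Collect the residuals in an $m\times N$ matrix $E_S$ with zero columns outside $S$. Unlike OLS residuals, these *local residuals* preserve near-exact linear relations among the errors in $S$.

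**The local-residual estimator (LGLS).** Let the target be $\theta=b'\beta$, where $b=(b_1',\dots,b_N')'$. Split the sample into halves $h=1,2$. For half $h$, the other half is the pilot, so $m=n$. An $n\times N$ matrix $\Phi$ is *feasible* if
$$X_j^{(h)\prime}\Phi e_j=b_j\quad\text{for all }j.$$
This says that $\langle\Phi,Y^{(h)}\rangle$ is unbiased for $\theta$.

Consider families $(\Phi_S)$ of $n\times N$ matrices, where $\Phi_S$ has zero columns outside $S$ and $\Phi=\sum_S\Phi_S$ is feasible. Over these, minimize
$$F=\frac1{\sqrt n}\Big\|\sum_SE_S\Phi_S'\Big\|_F+\frac{\lambda}{\sqrt n}\sum_S\|E_S\Phi_S'\|_F.\tag{2.3}$$
This is a second-order cone program. Take the minimizing family of least Euclidean norm. Let $\widehat\Phi_h$ be its sum and $\widehat\sigma_h$ the minimum value. Define
$$\widehat\theta_h=\langle\widehat\Phi_h,Y^{(h)}\rangle,\qquad \widehat\theta=\frac{\widehat\theta_1+\widehat\theta_2}{2},\qquad\widehat\sigma^2=\frac{\widehat\sigma_1^2+\widehat\sigma_2^2}{4}.$$
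Applying this to each coordinate of $\beta$ gives $\widehat\beta_{LGLS}$.

**The constrained-likelihood estimator (CGLS).** Take a single pilot of size $m=\lceil T\varepsilon^{2/3}\rceil$. Over positive semidefinite matrices $\Theta_S$ supported on $S\times S$, minimize
$$\frac1m\sum_S\operatorname{tr}(E_S\Theta_SE_S')-\log\det\sum_S\Theta_S.\tag{2.4}$$
Then $\widehat\beta_{CGLS}$ is the estimator with weight $\widehat\Theta=\sum_S\widehat\Theta_S$ on the other $T-m$ periods. Problem (2.4) is convex and has no penalty.

## 3. Properties of the Estimators

### 3.1 Properties of $\Omega$

For a matrix or row vector $\Phi$ with $N$ columns, define
$$\|\Phi\|_\Sigma=\operatorname{tr}(\Phi\Sigma\Phi')^{1/2},\qquad\|\Phi\|_*=\min\Big\{\sum_S\|\Phi_S\|_\Sigma:\Phi=\sum_S\Phi_S\Big\},$$
where again $\Phi_S$ has zero columns outside $S$. The first norm is the standard deviation of a linear statistic. The second is the least total standard deviation of $k$-equation pieces that add up to it. Thus $\|\Phi\|_\Sigma\le\|\Phi\|_*$.

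Define the *local degree* of equation $i$ and the matrix of absolute partial correlations by
$$d_i=\frac{\|e_i'\Omega\|_*^2}{\Omega_{ii}}\ge1,\qquad Q_{ij}=\frac{|\Omega_{ij}|}{\sqrt{\Omega_{ii}\Omega_{jj}}}\,1\{i\ne j\}.$$

**Lemma 3.1.** *If $\Omega$ has the form (2.1), then $v_a'\Sigma v_a\le1$ for all $a$, and*
$$d_i\le\sum_{a:\,v_{ai}\ne0}v_a'\Sigma v_a,\qquad\sum_id_i\le kN,\qquad\|Q\|\le k-1.$$

In a free field the terms of (2.1) are the edges, including edges to a grounded vertex. By Kirchhoff's theorem, $v_a'\Sigma v_a$ is the probability that edge $a$ belongs to the weighted random spanning tree. So $d_i$ is at most the expected degree of $i$ in that tree, and the bound on $\sum_i d_i$ is a form of the identity of Foster (1949). On a complete graph with equal weights and equal grounding, every equation has $N-1$ neighbors but $d_i\le2$.

### 3.2 Properties of $\widehat\beta_{LGLS}$

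In this subsection $\lambda=C_0\varepsilon$, where $C_0$ is any sufficiently large constant, and $\varepsilon\le c$. The first result places no restriction on $\Sigma$ or on the regressors.

**Proposition 3.1 (Oracle inequality).** *The estimators $\widehat\theta_1$ and $\widehat\theta_2$ are unbiased and uncorrelated. For every nonrandom $\Phi$ that is feasible for half $h$,*
$$\operatorname{Var}(\widehat\theta_h)^{1/2}\le\|\Phi\|_\Sigma+C\varepsilon\|\Phi\|_*.$$
*With probability at least $1-(NT)^{-1}$, also $\|\widehat\Phi_h\|_\Sigma\le\widehat\sigma_h\le\|\Phi\|_\Sigma+C\varepsilon\|\Phi\|_*$.*

The comparison with GLS uses one more condition.

**Assumption 3.1 (Distinct regressors).** For constants $q\ge1$ and $0<\rho<1/q$, we have $\|Q\|\le q$ and $\|X_i'X_j\|\le\rho$ for all $i\ne j$.

On $\mathcal C_k$ we may take $q=k-1$. On $\mathcal C_2$ the assumption therefore only keeps the canonical correlations between two equations' regressors away from one. Regressors shared by all equations, such as an intercept, can be projected out first. This leaves a model of the same form and does not change GLS for the other coefficients.

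Put $r=(\rho+1/q)/2$ and $\sqrt d=(\sqrt{d_1},\dots,\sqrt{d_N})'$. The *effective degree* of equation $i$ is
$$D_i=\big(e_i'(I-rQ)^{-1}\sqrt d\,\big)^2.$$
It combines the local degree of $i$ with discounted local degrees of nearby equations.

**Theorem 3.1 (Efficiency of LGLS).** *Let $b\neq 0$ involve only the coefficients of equation $i$, and put $v=b'Vb$.*

*(i) For every $\Sigma$ and all regressors, $\operatorname{Var}(\widehat\theta)\le(1+C\varepsilon)\operatorname{Var}(b'\widehat\beta_{OLS})$.*

*(ii) Under Assumption 3.1, $\operatorname{Var}(\widehat\theta)\le(1+C\varepsilon\sqrt{D_i})^2v$, and hence*
$$R_i\le C\big(\varepsilon\sqrt{D_i}+\varepsilon^2D_i\big).$$
*If $\varepsilon^2D_i\to0$, then $\widehat\sigma^2/v\to1$ in probability and $(\widehat\theta-\theta)/\widehat\sigma\Rightarrow N(0,1)$.*

*(iii) If in addition $\Omega\in\mathcal C_k$, then*
$$\frac1N\sum_iD_i\le C\qquad\text{and}\qquad\frac1N\sum_iR_i\le C\sqrt{\frac{\log(NT)}T}.$$

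The constants in (iii) do not involve the number of edges, the degrees, the edge weights or the eigenvalues of $\Omega$. When $\log N=o(T)$, all but a vanishing fraction of the equations are estimated efficiently.

### 3.3 Lower bounds

**Theorem 3.2 (Optimality).** *Let $K=1$, $k=2$, $q=1$ and $T\ge C$. Infima are over all estimators, and suprema are over $\beta$ and $\Omega\in\mathcal C_2$.*

*(i) If $N\ge T$, then for all regressors with $\max_{i\ne j}|X_i'X_j|\le\rho$,*
$$\inf\,\sup\,\frac1N\sum_iR_i\ge c\min(\varepsilon,1).$$

*(ii) Suppose that $\varepsilon\le1$, $D\ge4/(1-r)^2$, $N\ge(T+D)^3$, and $X_1'X_j=0$ for all $j\ge2$. Then*
$$\inf\,\sup_{D_1\le D}R_1\ge c\big(\varepsilon\sqrt D+\varepsilon^2D\big).$$

*(iii) Add to the system in (ii) another $N$ equations, each with regressor $X_1$. The minimax average regret in the enlarged system is at least $c\varepsilon^2D$.*

Parts (i) and (ii) match Theorem 3.1. In these ranges, efficiency on average is attainable exactly when $\log N=o(T)$. Efficiency for an equation of effective degree up to $D$ is attainable exactly when $D\log N=o(T)$.

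With $D=T^2$ and $N=(T+T^2)^3$, the bound in (iii) diverges although $\varepsilon\to0$. So Theorem 3.1(iii) is false for $\rho=1$, whatever the estimator.

### 3.4 Properties of $\widehat\beta_{CGLS}$

In Theorem 3.2(iii), one badly estimated linear combination spoils many coefficients. The generalized variance, used by Bloomfield and Watson (1975) to measure the inefficiency of least squares, counts such a combination once. For this criterion the regressors can be arbitrary.

**Theorem 3.3 (Arbitrary regressors).** *Let $\Omega\in\mathcal C_k$ and $\varepsilon\le c$. Given the pilot, $\widehat\beta_{CGLS}$ is normal with mean $\beta$ and covariance $\widetilde V\succeq V$. With probability at least $1-(NT)^{-1}$,*
$$1\le\Big(\frac{\det\widetilde V}{\det V}\Big)^{1/(NK)}\le1+C\Big(\frac{\log(NT)}T\Big)^{1/3}.$$

Hence all but $o(N)$ eigenvalues of $V^{-1}\widetilde V$ tend to one when $\log N=o(T)$. The key step is Lemma A.3, a leverage bound for weights in $\mathcal C_k$ that holds for every design.

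## 4. The Monte Carlo Designs of TCM Revisited

This section is analytical and reports no new simulations.

### 4.1 The designs

TCM take $K=1$ and independent standard normal regressors. After normalization, $\max_{i\ne j}|X_i'X_j|\le C\varepsilon$ with probability tending to one.

The lattice precision matrix is
$$\Omega=\frac14\sum_{i\sim j}(e_i+e_j)(e_i+e_j)'+\frac14\sum_i(4-\deg i)\,e_ie_i',$$
where the first sum is over edges. It lies in $\mathcal C_2$, and Lemma 3.1 gives $d_i\le4$. With $\ell=\sqrt N+1$, its eigenvalues are
$$1-\tfrac12\{\cos(\pi s/\ell)+\cos(\pi t/\ell)\}\asymp(s^2+t^2)/\ell^2,\qquad1\le s,t<\ell.$$
Its sine eigenvectors have squared entries at most $4/\ell^2$. Both the largest and the average error variance are therefore of order $\log N$, while $V_{ii}\to1$. So the relative inefficiency of OLS diverges. This agrees with Table 1 of TCM, where $100\times$RMSE for OLS rises from 8.84 to 10.35 as $N$ grows, while that for GLS stays near 7.1.

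In the band, AR(1) and dense designs, the error variances, the numbers $1/\Omega_{ii}$ and the absolute row sums of $\Omega$ are bounded. Since $\|e_i'\Omega\|_*\le\sum_j|\Omega_{ij}|\sqrt{\Sigma_{jj}}$, the $d_i$ are bounded too. In all four designs the row sums of $Q$ are at most $3$. With $q=3$ and $\rho=1/4$, the Neumann series gives $\max_iD_i\le C$.

### 4.2 Results

By Theorem 3.1(ii), LGLS with $k=2$ is efficient for every coefficient in all four designs whenever $\log N=o(T)$. For FGLasso we have the following.

**Proposition 4.1 (FGLasso on free fields).** *Let $K=1$.*

*(i) Take the critical lattice, regressors with $\max_{i\ne j}|X_i'X_j|=O(\varepsilon)$, and $\mu=C_1L\varepsilon$ with $C_1$ a sufficiently large constant. If $NL^5=o(T^{3/2})$, then*
$$\frac1N\sum_i\frac{|\widehat\beta_{FGLasso,i}-\widehat\beta_{GLS,i}|}{\sqrt{V_{ii}}}\to0\quad\text{in probability}.$$

*(ii) Let $N=2$, $X_1'X_2=0$ and $T\ge4$. For any rule for choosing $\mu\ge0$, even one that uses the data and $\Omega$, FGLasso has $\sup_{\Omega\in\mathcal C_2}R_2=\infty$.*

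Part (i) covers the regime of $N$ proportional to $T$ that TCM simulate. The failure in (ii) comes from the OLS residuals, and it is the reason for using local residuals.

## 5. Conclusion

Sparsity and a bounded spectrum are not needed for feasible GLS in large SUR systems. Bounded factor width suffices, because it limits the total effective degree however many edges the network has. For free fields, the average cost of not knowing the network is exactly of order $\sqrt{\log N/T}$ when $N\ge T$ and $\log N=o(T)$.

We have assumed Gaussian errors. We have not optimized the dependence on $k$ and $\rho$, and we do not claim that the exponent $1/3$ in Theorem 3.3 is sharp. Whether FGLasso is efficient for every equation of the critical lattice when $N$ is much larger than $T$ remains open.

## Appendix: Proofs

We use two published facts about an $m\times p$ matrix $\Gamma$ with independent standard normal entries.

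**(G1)** (Davidson and Szarek, 2001.) With probability at least $1-2e^{-t^2/2}$, we have $\big|\|\Gamma x\|-\sqrt m\big|\le\sqrt p+t$ for all unit vectors $x$.

**(G2)** (Liaw et al., 2017.) Let $\mathcal T$ be a subset of the unit ball of $\mathbb R^p$, and let $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}g'x$ for $g\sim N(0,I_p)$. With probability at least $1-2e^{-t^2}$,
$$\sup_{x\in\mathcal T}\big|\|\Gamma x\|-\sqrt m\|x\|\big|\le C(w(\mathcal T)+t).$$

### Lemmas

**Lemma A.1.** *If $CL\le m\le T$, then (2.2) holds with probability at least $1-(NT)^{-1}$ after a uniformly random rotation of $\mathbb R^T$.*

*Proof.* Fix $S$. The span in (2.2) has dimension $p\le kK$. A rotated orthonormal basis of it is distributed as $\Gamma(\Gamma'\Gamma)^{-1/2}$, with $\Gamma$ a $T\times p$ Gaussian matrix. Apply (G1) with $t=C\sqrt L$ to $\Gamma$ and to its first $m$ rows. Then take a union bound over at most $N^k$ sets. ∎

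We fix one such rotation. When $m=T/2$, (2.2) holds for both halves. It bounds the norm of a symmetric bilinear form on each span, so
$$\|2X_i^{(h)\prime}X_j^{(h)}-X_i'X_j\|\le C\varepsilon\quad\text{for all }i,j,h.\tag{A.1}$$

**Lemma A.2.** *Let the pilot have $m$ periods, and put $\eta=C\sqrt{L/m}$. On an event $\mathcal E$ of probability at least $1-(NT)^{-k-4}$, every family $(\Phi_S)$, with any number of rows, satisfies*
$$\Big|\frac1{\sqrt m}\Big\|\sum_SE_S\Phi_S'\Big\|_F-\Big\|\sum_S\Phi_S\Big\|_\Sigma\Big|\le\eta\sum_S\|\Phi_S\|_\Sigma.$$

*Proof.* In this proof $U=\Gamma\Sigma^{1/2}$ denotes the pilot errors. The set $\mathcal T=\{\Sigma^{1/2}x:\|x'\|_*\le1\}$ is the convex hull of the unit balls of at most $N^k$ subspaces of dimension $k$. Hence $w(\mathcal T)\le\sqrt k+\sqrt{2k\log N}$. By (G2), outside an event of probability $\frac12(NT)^{-k-4}$,
$$\big|m^{-1/2}\|Ux\|-\|x'\|_\Sigma\big|\le\tfrac\eta2\|x'\|_*\quad\text{for all }x\in\mathbb R^N.$$

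Let $\Phi=\sum_S\Phi_S$. Apply this inequality to $x=\Phi'g$, with $g$ an auxiliary standard normal vector, and note that $\|g'\Phi\|_*\le\sum_S\|g'\Phi_S\|_\Sigma$. The triangle inequality in $L^2(g)$ gives
$$\big|m^{-1/2}\|U\Phi'\|_F-\|\Phi\|_\Sigma\big|\le\tfrac\eta2\sum_S\|\Phi_S\|_\Sigma.$$

Let $P_S$ project onto the pilot regressors of the equations in $S$, so that $E_S\Phi_S'=(I-P_S)U\Phi_S'$. Let $U_S$ consist of the columns of $U$ in $S$. The matrix $U_S\Sigma_{SS}^{-1/2}$ is $m\times k$ standard Gaussian, and $P_S$ has rank at most $kK$. By (G1) and a union bound, outside a second event of probability $\frac12(NT)^{-k-4}$,
$$m^{-1/2}\|P_SU\Phi_S'\|_F\le\tfrac\eta2\|\Phi_S\|_\Sigma\quad\text{for all }S\text{ and }\Phi_S.$$
Summing over $S$ completes the proof. ∎

**Lemma A.3 (Leverage bound).** *Let $\Theta\in\mathcal C_k$, and let the $X_i$ be any full-rank matrices with $K$ columns. For every $H\succeq0$,*
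$$\operatorname{tr}\{A(\Theta)^{-1}A(H)\}\le kK\operatorname{tr}(\Theta^{-1}H).$$

*Proof.* By linearity we may take $H=ff'$. Let $\gamma\sim N(0,A(\Theta)^{-1})$, and let $M$ have columns $X_j\gamma_j$. The left side equals $\mathbb E\|Mf\|^2$.

Write $\Theta=\sum_av_av_a'$ as in (2.1). The vector $Mv_a$ lies in a fixed space of dimension at most $kK$. Expand it in an orthonormal basis of that space as $Mv_a=\sum_sg_{as}z_{as}$. Then
$$\sum_{a,s}g_{as}^2=\operatorname{tr}(M\Theta M')=\gamma'A(\Theta)\gamma.$$
So $(g_{as})$ is the image of the standard normal vector $A(\Theta)^{1/2}\gamma$ under a linear isometry. Its covariance matrix is therefore at most $I$.

Put $c_a=v_a'\Theta^{-1}f$. Then $f=\sum_ac_av_a$ and $\sum_ac_a^2=f'\Theta^{-1}f$. Summing over periods $t$,
$$\mathbb E\|Mf\|^2=\sum_t\operatorname{Var}\Big(\sum_{a,s}c_az_{as,t}\,g_{as}\Big)\le\sum_{a,s}c_a^2\|z_{as}\|^2\le kK\,f'\Theta^{-1}f.\qquad∎$$

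For the lower bounds, let $K=1$, $P_j=X_jX_j'$ and $\zeta=\widehat\beta_{OLS}-\widehat\beta_{GLS}$. The vector $\zeta$ is a function of $(U,\Omega)$. For a set $\mathcal J$ of equations, let $\mathcal D_{\mathcal J}$ consist of $(I-P_j)U_j$ for $j\in\mathcal J$ and $U_j$ for $j\notin\mathcal J$.

**Lemma A.4.** *Give $\Omega$ a prior with finite support, and let $\beta\sim N(0,\tau^2I)$ independently. For $i\in\mathcal J$, uniformly over estimators, as $\tau\to\infty$,*
$$\mathbb E(\widehat\beta_i-\widehat\beta_{GLS,i})^2\ge\mathbb E\operatorname{Var}(\zeta_i\mid\mathcal D_{\mathcal J})-o(1).$$

*Proof.* Reveal $\beta_j$ for $j\notin\mathcal J$. The data then reduce to $\mathcal D_{\mathcal J}$ and $\widehat\beta_{OLS,\mathcal J}=(\beta_j+X_j'U_j)_{j\in\mathcal J}$. Estimating $\widehat\beta_{GLS,i}$ is equivalent to estimating $\zeta_i$.

The total variation distance between the laws of $(\zeta_i,\mathcal D_{\mathcal J},\widehat\beta_{OLS,\mathcal J})$ and $(\zeta_i,\mathcal D_{\mathcal J},\beta_{\mathcal J})$ is $O(1/\tau)$. In the second triple the last component is independent of the others. This proves the bound when $\zeta_i$ is clipped to a bounded interval. Clipping changes the minimal root mean squared error by at most the $L^2$ norm of the part removed, which can be made arbitrarily small. ∎

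### Proof of Lemma 3.1

Since $v_av_a'\preceq\Omega$, we have $v_a'\Sigma v_a\le1$. From $e_i'\Omega=\sum_av_{ai}v_a'$ and the Cauchy–Schwarz inequality,
$$\|e_i'\Omega\|_*^2\le\Big(\sum_a|v_{ai}|\,\|v_a'\|_\Sigma\Big)^2\le\Omega_{ii}\sum_{a:\,v_{ai}\ne0}v_a'\Sigma v_a.$$
Each $a$ is counted for at most $k$ values of $i$, and $\sum_av_a'\Sigma v_a=\operatorname{tr}(\Sigma\Omega)=N$. This gives $\sum_id_i\le kN$.

For a vector $z$ with nonnegative entries,
$$\sum_{i,j}|\Omega_{ij}|z_iz_j\le\sum_a\Big(\sum_i|v_{ai}|z_i\Big)^2\le k\sum_i\Omega_{ii}z_i^2.$$
So the Perron root of $Q$, which equals $\|Q\|$, is at most $k-1$. ∎

### Proof of Proposition 3.1

Each $E_S$ has rank $k$ almost surely, so $F$ is coercive. Feasible matrices exist by (A.1). Hence the estimator is well defined. Given the pilot, $\widehat\theta_h\sim N(\theta,\|\widehat\Phi_h\|_\Sigma^2)$.

Choose the constants so that $\eta\le1/2$ and $2\eta\le\lambda\le1$. Apply Lemma A.2 to a family and to each of its members. On $\mathcal E$ this gives
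$$\Big\|\sum_S\Phi_S\Big\|_\Sigma\le F\le\Big\|\sum_S\Phi_S\Big\|_\Sigma+(\eta+2\lambda)\sum_S\|\Phi_S\|_\Sigma.$$
Use the left inequality at the minimizer and the right one at an optimal decomposition of $\Phi$. This proves the high-probability statement.

To control $\mathcal E^c$, let $s_-$ and $s_+$ be the smallest and largest singular values among the matrices $n^{-1/2}(I-P_S)U_S\Sigma_{SS}^{-1/2}$. For every family,
$$\lambda s_-\sum_S\|\Phi_S\|_\Sigma\le F\le2s_+\sum_S\|\Phi_S\|_\Sigma.$$
Hence $\|\widehat\Phi_h\|_\Sigma\le2s_+\|\Phi\|_*/(\lambda s_-)$ always.

The Gram matrix of each of these matrices is $1/n$ times a $k\times k$ standard Wishart matrix with at least $n-kK$ degrees of freedom. The diagonal entries of such a Wishart matrix are $\chi^2$ variables. Those of its inverse are reciprocals of $\chi^2$ variables with at least $n/2$ degrees of freedom. Bounding eigenvalues by traces, and maxima over $S$ by sums, gives $\mathbb Es_+^8+\mathbb Es_-^{-8}\le CN^k$. By Hölder's inequality,
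$$\mathbb E\big[\|\widehat\Phi_h\|_\Sigma^2\,1_{\mathcal E^c}\big]\le C\lambda^{-2}N^{k/2}(NT)^{-k/2-2}\|\Phi\|_*^2\le C\varepsilon^2\|\Phi\|_*^2.$$
This proves the variance bound and, with it, unbiasedness.

Finally, replace $U^{(1)}$ by $-U^{(1)}$. The law of the errors and both objectives are unchanged. The error $\widehat\theta_1-\theta$ changes sign and $\widehat\theta_2-\theta$ does not, so their covariance is zero. This symmetry argument goes back to Kakwani (1967). ∎

### Proof of Theorem 3.1

(i) Let $\Phi$ be the OLS weights on half $h$. This matrix has one nonzero column, so $\|\Phi\|_*=\|\Phi\|_\Sigma$. By (A.1), $\|\Phi\|_\Sigma^2\le2(1+C\varepsilon)\Sigma_{ii}\|b\|^2$. Apply Proposition 3.1 and average the two halves.

(ii) Rescaling the equations, with the matching change in $b$ and $\Phi$, leaves $v$, $Q$, $d$ and both norms of $\Phi$ unchanged. So we may compute as if $\Omega_{jj}=1$ for all $j$.

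The norm of a block matrix is at most the norm of its matrix of block norms. Therefore $\|A(\Omega)-I\|\le\rho q<1$, and $v\ge\|b\|^2/2$. Let $A_h$ have blocks $2\Omega_{jl}X_j^{(h)\prime}X_l^{(h)}$. By (A.1), $\|A_h-A(\Omega)\|\le C\varepsilon(1+q)$, so
$$(1-C\varepsilon)v\le b'A_h^{-1}b\le(1+C\varepsilon)v.\tag{A.2}$$

Put $\gamma=A_h^{-1}b$, let $M$ have columns $X_j^{(h)}\gamma_j$, and set $\Phi=2M\Omega$. These are the GLS weights on half $h$. They are feasible, and $\|\Phi\|_\Sigma^2=2b'A_h^{-1}b$. Since $\Phi=2\sum_jX_j^{(h)}\gamma_j\,e_j'\Omega$,
$$\|\Phi\|_*\le2\sum_j\|\gamma_j\|\sqrt{d_j}.$$

The $j$th block of $A_h\gamma=b$ gives
$$(1-C\varepsilon)\|\gamma_j\|\le\|b_j\|+(\rho+C\varepsilon)\sum_lQ_{jl}\|\gamma_l\|.$$
For small $\varepsilon$, the vector $u=(\|\gamma_j\|)_j$ therefore satisfies $u\le2\|b\|e_i+rQu$ entrywise. Because $rq<1$, the matrix $(I-rQ)^{-1}$ has nonnegative entries. Hence $u\le2\|b\|(I-rQ)^{-1}e_i$, and
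$$\|\Phi\|_*\le4\|b\|\sqrt{D_i}\le4\sqrt{2vD_i}.$$

Proposition 3.1, (A.2) and $D_i\ge1$ now give $\operatorname{Var}(\widehat\theta_h)\le2v(1+C\varepsilon\sqrt{D_i})^2$. Averaging the uncorrelated halves proves the variance bound. The error $\widehat\theta-\theta$ does not depend on $\beta$, so
$$\mathbb E(\widehat\theta-b'\widehat\beta_{GLS})^2=\operatorname{Var}(\widehat\theta)-v.$$
Summing over the $K$ coordinates bounds $R_i$.

If $\varepsilon^2D_i\to0$, the same identity shows that $(\widehat\theta-\theta)/\sqrt v\Rightarrow N(0,1)$. By the Gauss–Markov theorem, $\|\widehat\Phi_h\|_\Sigma^2\ge2b'A_h^{-1}b$. The two-sided bound in Proposition 3.1 and (A.2) then give $\widehat\sigma_h^2/(2v)\to1$ in probability.

(iii) By Lemma 3.1,
$$\sum_iD_i=\|(I-rQ)^{-1}\sqrt d\|^2\le(1-rq)^{-2}kN.$$
Average the bound in (ii), using the Cauchy–Schwarz inequality for $\sum_i\sqrt{D_i}$. ∎

### Proof of Theorem 3.2

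**Part (i).** Let $\kappa\le1/4$ be a small constant depending on $\rho$. Set
$$a=\min\Big\{\kappa,\sqrt{\tfrac{\log N}{8T}}\Big\},\qquad G=\lfloor\kappa/a\rfloor,\qquad p=\lfloor N/(2G)\rfloor.$$
For $N\ge T\ge C$ we have $p\ge\max(16,N^{1/4})$, $Gp\ge N/4$ and $Ta^2\le\frac12\log p$.

*The prior.* Take $Gp$ parent equations, in $G$ groups of size $p$, and $Gp$ child equations. Parents and unused equations have independent standard normal errors. Child $i$ has error $\sum_jB_{ij}U_j$ plus independent standard normal noise, where $j$ ranges over the parents. Draw $B$ uniformly from the matrices with two properties:

- each row has exactly one nonzero entry, equal to $\pm a$, in each group;
- each column has at most $2G$ nonzero entries.

On the parents and children,
$$\Omega=\begin{pmatrix}I+B'B&-B'\\-B&I\end{pmatrix}.$$
The absolute off-diagonal row sums are at most $2\kappa+2\kappa^2<1$, so $\Omega\in\mathcal C_2$. Also $\|B\|^2\le2\kappa^2$, which gives $\|\Omega-I\|\le2\kappa$ and $\|\Sigma-I\|\le2\kappa$.

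*The target.* Fix a child $i$ and write $w_{ij}=X_i'X_j$. The GLS residual of equation $j$ is $(I-P_j)U_j+X_j\zeta_j$. The $i$th normal equation therefore reads
$$\zeta_i=\sum_jB_{ij}z_j+\sum_jB_{ij}w_{ij}\zeta_j,\qquad z_j=X_i'(I-P_j)U_j.\tag{A.3}$$
Given $B$, the covariance of $\zeta$ is $A(\Sigma)-A(\Omega)^{-1}$. The map $A(\cdot)$ preserves the semidefinite order and $A(I)=I$, so this covariance has norm at most $C\kappa$. The second sum in (A.3) thus has mean square at most $C\kappa Ga^2$, with $C$ an absolute constant.

*The posterior.* Reveal all rows of $B$ except row $i$. In each group, fewer than $p/2$ columns already have $2G$ nonzero entries. So the $G$ parts of row $i$ are conditionally independent, and each is uniform on at least $p$ values.

Let $\Pi$ be the posterior covariance of row $i$ given the revealed rows and $\mathcal D_{\{i\}}$. It depends on the errors only through $(I-P_i)U_i$ and the parents' $(I-P_i)U_j$. The parents' variables $\xi_j=X_i'U_j$ are independent standard normals, independent of these and of $B$. Moreover,
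$$z_j=(1-w_{ij}^2)\xi_j-w_{ij}X_j'(I-P_i)U_j.$$
The expected posterior variance of the first sum in (A.3) is therefore
$$\mathbb E\,z'\Pi z\ge(1-\rho^2)^2\,\mathbb E\operatorname{tr}\Pi.$$

Fix a group and reveal also the other parts of row $i$. Comparison with the model in which the remaining part is zero bounds its mutual information with the data by $Ta^2/2\le\frac14\log p$. By Fano's inequality, any guess of that part is wrong with probability at least $1/2$. Distinct values are at least $\sqrt2a$ apart, so its minimal mean squared error is at least $a^2/4$. Hence $\mathbb E\operatorname{tr}\Pi\ge Ga^2/4$.

For small $\kappa$, the triangle inequality in $L^2$ gives
$$\mathbb E\operatorname{Var}(\zeta_i\mid\mathcal D_{\{i\}})\ge Ga^2\Big(\frac{1-\rho^2}2-\sqrt{C\kappa}\Big)^2\ge c\min(\varepsilon,1).$$
The last step uses $Ga\ge\kappa/2$ and $L\le2\log N$. Finally, $V_{ii}\le\Sigma_{ii}\le2$, and at least a quarter of the equations are children. Lemma A.4 completes the proof.

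**Part (ii).** Put
$$a^2=\frac{\log N}{8T},\qquad D'=\frac{(1-r)^2D}4,\qquad G=\Big\lfloor\max\Big(\frac{\sqrt{D'}}a,D'\Big)\Big\rfloor,\qquad\nu=Ga^2.$$
Then $a\le1$, $D'\ge 1$, $G\le T+D\le N^{1/3}$ and $\nu\ge c(\varepsilon\sqrt D+\varepsilon^2D)$.

From equations $2,\dots,N$ form $G$ groups of size $p=\lfloor(N-1)/G\rfloor$. Independently in each group, choose one index $j$ and a sign uniformly, and set $\alpha_j=\pm a$. All other $\alpha_j$ are zero. Take the star
$$\Omega=e_1e_1'+\sum_{j\ge2}(e_j-\alpha_je_1)(e_j-\alpha_je_1)'\in\mathcal C_2.$$
Thus $U_1$ is standard normal, and $U_j$ is $\alpha_jU_1$ plus independent standard normal noise.

*The effective degree.* Every vector in this representation has unit $\Sigma$-norm. Hence $\sqrt d\le u$, where $u_1=(1+Ga)/\sqrt{1+\nu}$ and $u_j=1$ for $j\ge2$. Since $Q_{1j}=|\alpha_j|/\sqrt{1+\nu}$, we have $(Qu)_1\le u_1$ and $(Qu)_j\le(a+\nu)/(1+\nu)\le1$. So $Qu\le u$, and
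$$(1-r)^2D_1\le u_1^2\le2+2\min(G^2a^2,G)\le4D'.$$
This gives $D_1\le D$.

*The target.* Write $\xi_j=X_1'U_j$, $\xi=(\xi_j)_{j\ge2}$ and $\mathcal D=\mathcal D_{\{1\}}$. Because $X_1$ is orthogonal to the other regressors,
$$V_{11}=\frac1{1+\nu},\qquad\zeta_1=\frac{\alpha'\xi}{1+\nu}\sim N(0,s^2),\qquad s^2=\frac\nu{1+\nu}.$$
We show that $\mathbb E|\mathbb E(\zeta_1\mid\mathcal D)|=o(s)$ uniformly as $T\to\infty$. Replacing $\zeta_1$ by $\zeta^\circ=\zeta_11\{\|U_1\|^2\le2T\}$ changes this quantity by $o(s)$.

Let $\mathbb E_0$ refer to the law under which all errors are independent standard normals, independent of $\alpha$. The likelihood ratio is $\Lambda=\exp(\sum_j\alpha_jU_1'U_j-\nu\|U_1\|^2/2)$. Let a tilde mark quantities in which $(\alpha,\xi_1)$ is replaced by an independent copy while $\mathcal D$ is kept. Then
$$\big(\mathbb E|\mathbb E(\zeta^\circ\mid\mathcal D)|\big)^2=\big(\mathbb E_0|\mathbb E_0(\zeta^\circ\Lambda\mid\mathcal D)|\big)^2\le\mathbb E_0\big[\zeta^\circ\Lambda\,\widetilde\zeta^\circ\widetilde\Lambda\big].$$
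Put $\omega=\alpha'\widetilde\alpha$. Integrating out $U_2,\dots,U_N$ turns the right side into
$$\frac1{(1+\nu)^2}\,\mathbb E_0\Big[e^{\omega U_1'\widetilde U_1}\big\{\omega+(\nu\xi_1+\omega\widetilde\xi_1)(\omega\xi_1+\nu\widetilde\xi_1)\big\}\,1\big\{\|U_1\|^2,\|\widetilde U_1\|^2\le2T\big\}\Big].$$

Let $Z\sim\operatorname{Bin}(G,1/p)$ count the groups in which $\alpha$ and $\widetilde\alpha$ choose the same index. Then $|\omega|\le a^2Z\le\nu$. On $\{Z=0\}$ the integrand is odd in $\xi_1$ and contributes zero. Elsewhere the exponential is at most $e^{2Ta^2Z}=N^{Z/4}$. The whole expression is therefore at most
$$\frac{\nu+4\nu^2}{(1+\nu)^2}\Big\{\Big(1+\frac{N^{1/4}}p\Big)^G-1\Big\}=o(s^2),$$
because $GN^{1/4}/p=O(N^{-1/12})$.

It follows that $\mathbb E|\zeta_1-\mathbb E(\zeta_1\mid\mathcal D)|\ge(\sqrt{2/\pi}-o(1))s$. So $\mathbb E\operatorname{Var}(\zeta_1\mid\mathcal D)\ge s^2/2$ for $T\ge C$. By Lemma A.4 the minimax regret is at least $s^2/(2V_{11})=\nu/2$.

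**Part (iii).** Keep the prior of part (ii). Give each added equation the error $U_1$ plus independent Gaussian noise of variance $1/(1+\nu)$. This adds terms $(1+\nu)(e_j-e_1)(e_j-e_1)'$ to $\Omega$, which stays in $\mathcal C_2$.

Each difference $\beta_j-\beta_1$ is a free parameter that appears in only one term of the GLS criterion. Hence $\widehat\beta_{GLS,1}$ is unchanged, and $\widehat\beta_{GLS,j}=\widehat\beta_{GLS,1}+X_1'(Y_j-Y_1)$. Thus $\zeta_j=\zeta_1$ and $V_{jj}=2/(1+\nu)$.

Let $\mathcal J$ consist of equation 1 and the added equations. Then $\mathcal D_{\mathcal J}$ is equivalent to $\mathcal D$ together with independent noise. By Lemma A.4, each added equation has Bayes regret at least $\nu/4-o(1)$ as $\tau\to\infty$. These equations make up half of the system. ∎

### Proof of Theorem 3.3

Since each $E_S$ has rank $k$, problem (2.4) has compact sublevel sets and a minimizer. Write $\Theta=\widehat\Theta\in\mathcal C_k$. The remaining periods have full-rank regressors by (2.2), and their errors are independent of $\Theta$. This gives conditional normality, and the Gauss–Markov theorem gives $\widetilde V\succeq V$. We work on the event $\mathcal E$ of Lemma A.2.

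*Step 1.* If $x$ is supported on $S$, adding a small multiple of $xx'$ to $\widehat\Theta_S$ cannot lower (2.4). Therefore
$$x'\Theta^{-1}x\le\|E_Sx\|^2/m\le(1+\eta)^2x'\Sigma x.$$
Summing over the vectors in (2.1) gives $\operatorname{tr}(\Omega\Theta^{-1})\le(1+\eta)^2N$.

Rescaling all the $\widehat\Theta_S$ by a common factor cannot lower (2.4) either. So $m^{-1}\sum_S\operatorname{tr}(E_S\widehat\Theta_SE_S')=N$, and Lemma A.2 gives $\operatorname{tr}(\Theta\Sigma)\le(1-\eta)^{-2}N$. Hence
$$J:=\operatorname{tr}(\Theta\Sigma)+\operatorname{tr}(\Omega\Theta^{-1})-2N\le C\eta N.\tag{A.4}$$

*Step 2.* Let $\bar A(\cdot)$ be $A(\cdot)$ computed on the remaining periods. Then $\widetilde V=\bar A(\Theta)^{-1}\bar A(\Theta\Sigma\Theta)\bar A(\Theta)^{-1}$. Put
$$H=\Theta\Sigma\Theta+\Omega-2\Theta=(\Theta-\Omega)\Sigma(\Theta-\Omega)\succeq0.$$
Applying $\log x\le x-1$ to eigenvalues, and then Lemma A.3, we get
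$$\begin{aligned}\log\det\{\widetilde V\bar A(\Omega)\}&=\log\det\{\bar A(\Theta)^{-1}\bar A(\Theta\Sigma\Theta)\}+\log\det\{\bar A(\Theta)^{-1}\bar A(\Omega)\}\\&\le\operatorname{tr}\{\bar A(\Theta)^{-1}\bar A(H)\}\le kK\operatorname{tr}(\Theta^{-1}H)=kKJ.\end{aligned}$$

*Step 3.* If $M$ has columns $X_j\gamma_j$, then $\gamma'A(\Omega)\gamma=\sum_a\|Mv_a\|^2$. Applying (2.2) to each $Mv_a$ gives $\bar A(\Omega)\succeq(1-2m/T)A(\Omega)$. Combining the three steps,
$$\frac1{NK}\log\frac{\det\widetilde V}{\det V}\le\frac{kJ}N-\log\Big(1-\frac{2m}T\Big)\le C\Big(\sqrt{\frac Lm}+\frac mT\Big)\le C\varepsilon^{2/3}.\qquad∎$$

### Proof of Proposition 4.1

(i) Let $\widetilde U$ be the GLS residuals. Each $X_i'\widetilde U_j$ is centered normal with variance at most $\Sigma_{jj}\le CL$, and so is each $X_i'U_j$. Gaussian and Bernstein tail bounds therefore give, with probability tending to one,
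$$\|\widehat\Sigma-\Sigma\|_\infty\le\mu/2,\qquad\max_{i,j}|X_i'\widetilde U_j|\le CL.$$
We work on this event. Let $\Theta$ be the graphical lasso, put $\Delta=\Theta-\Omega$ and $W=\Theta^{-1}$, and define $J$ as in (A.4). Then $J=-\langle\Delta,W-\Sigma\rangle$.

*The weight matrix.* The first-order conditions say that $W-\widehat\Sigma$ is $\mu$ times a subgradient of the off-diagonal $\ell_1$ norm at $\Theta$. Hence $\|W-\Sigma\|_\infty\le3\mu/2$, and $\Delta_{ij}(W-\Sigma)_{ij}\ge\mu|\Delta_{ij}|/2$ wherever $\Omega_{ij}=0$. Let $Z$ equal $\operatorname{sign}(\Delta)$ on the support of $\Omega$ and zero elsewhere. Then
$$J+\tfrac\mu2\|\Delta\|_1\le2\mu\langle\Delta,Z\rangle=\sum_l(t_l-1)z_l.$$
Here the $t_l$ are the eigenvalues of $\Sigma^{1/2}\Theta\Sigma^{1/2}$, and the $z_l$ are the diagonal entries of $2\mu\Omega^{1/2}Z\Omega^{1/2}$ in the corresponding eigenbasis.

We have $\|\Omega\|\le2$, and $Z$ has at most five nonzero entries per row. So $|z_l|\le20\mu\le1/2$ for large $T$, and $\sum_lz_l^2\le80\mu^2N$. Put $j_l=(t_l-1)^2/t_l$. Then $J=\sum_lj_l$ and $t_l\le2+j_l$, so
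$$(t_l-1)z_l\le j_l/4+t_lz_l^2\le j_l/2+2z_l^2.$$
Consequently,
$$J\le C\mu^2N,\qquad\|\Delta\|_1\le C\mu N,\qquad\|\Delta\|_F\le2\sqrt{J(2+J)}\le2(1+J).$$

*The coefficients.* By the Cauchy–Schwarz inequality, $1=\Omega_{ii}^2\le\Theta_{ii}(\Omega W\Omega)_{ii}\le\Theta_{ii}(1+6\mu)$. Thus $\Theta_{ii}\ge1/2$. The off-diagonal part of $A(\Theta)$ has norm at most $C\varepsilon(1+\|\Delta\|_F)=o(1)$, so eventually $A(\Theta)\succeq I/4$.

The difference $\delta=\widehat\beta_{FGLasso}-\widehat\beta_{GLS}$ solves $A(\Theta)\delta=g$, where $g_i=\sum_j\Delta_{ij}X_i'\widetilde U_j$. Hence $\|g\|_1\le CL\mu N$ and $\|\delta\|\le4\|g\|_1$. Summing absolute values over the rows of this system gives
$$\tfrac12\|\delta\|_1\le\|g\|_1+C\varepsilon\|\delta\|_1+C\varepsilon\|\Delta\|_1\|\delta\|.$$
Therefore
$$\|\delta\|_1/N\le CL\mu(1+\varepsilon\mu N)\le C(L^2\varepsilon+L^3\varepsilon^3N)\to0.$$
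Since $V_{ii}\ge1/A(\Omega)_{ii}=1$, the claim follows.

(ii) Let $U_1$ and $g$ be independent standard normal vectors, and put $U_2=U_1+\tau g$. Then $\Omega=e_1e_1'+\tau^{-2}(e_2-e_1)(e_2-e_1)'\in\mathcal C_2$ and $V_{22}=\tau^2$. With $\xi_j=X_j'U_1$,
$$\widehat\beta_{FGLasso,2}-\widehat\beta_{GLS,2}=(1-W_{12}/W_{11})\,\xi_2.$$
Here $W_{11}=\widehat\Sigma_{11}$, and $W_{12}$ is $\widehat\Sigma_{12}$ soft-thresholded at $\mu$. As $\tau\to0$, almost surely,
$$\frac{\widehat\Sigma_{12}}{\widehat\Sigma_{11}}\to\frac{\|U_1\|^2-\xi_1^2-\xi_2^2}{\|U_1\|^2-\xi_1^2}\in(0,1).$$
So the difference stays bounded away from zero uniformly in $\mu$, while $V_{22}\to0$. By Fatou's lemma, $R_2\to\infty$. ∎
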